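# Finite-Battery Performance Guarantees for Battery Swapping and Charging Stations with General Service Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** A battery swapping and charging station (BSCS) serves electric vehicles from a stock of $B$ batteries that it recharges on site. It has room for $N$ vehicles, $S$ swapping servers and $C$ chargers. For Poisson arrivals and exponential service times, Tan, Sun, Wu and Tsang found the limit of the blocking probability as $B\to\infty$. We keep Poisson arrivals and prove the limit theorem for arbitrary i.i.d. swapping and charging times with finite means. We also give an explicit error bound for $B>N+S+C$, which is of order $1/(B-N-S-C)$ when the variances are finite. For exponential swapping times and charging times of finite variance, we remove $N$ from the bound and find the exact $1/B$ term at the threshold between the two operating modes. In the fully exponential model, we determine the geometric convergence rate away from the threshold. For that model we also prove a closed-form bound that holds for every $B$ and is the best possible given the throughput of the swapping side.

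**Keywords:** Battery Swapping and Charging Station, Mixed Queueing Network, Blocking Probability, Convergence Rate, Capacity Planning.

## 1. Introduction

Battery swapping lets an electric vehicle (EV) refuel in minutes, because the slow work of charging is done after the vehicle has left. At a BSCS, a swapping server (SS) exchanges the depleted battery (DB) of an EV for a fully-charged battery (FB). A charging server (CS) later turns the DB back into an FB. Spare batteries are expensive, so a planner needs to know how many are required to keep the fraction of blocked EVs near its minimum.

### 1.1. Prior Work

Tan, Sun, Wu and Tsang [1] model the station as a mixed queueing network (MQN), in which an open EV-queue is coupled with a closed battery-queue. The blocking probability has two lower bounds. One is $\mathbb P_{\rm nslb}$, the blocking probability when FBs never run out. The other is $\mathbb P_{\rm clb}$, which is set by the total charging rate. For exponential swapping and charging times, their Theorem 1 states that

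$$\lim_{B\to\infty}\mathbb P_{\rm MQN}(N,S,C,B)=\max\{\mathbb P_{\rm nslb},\mathbb P_{\rm clb}\}. \tag{1}$$

This theorem gives no upper bound at finite $B$ and no convergence rate. Fast convergence and robustness to non-exponential service times are supported in [1] by numerical experiments. Moreover, its proof uses a strict drift inequality, which fails at the threshold $\mathbb P_{\rm nslb}=\mathbb P_{\rm clb}$.

### 1.2. Contribution and Organization of This Paper

Arrivals are Poisson throughout. The contributions are as follows.

1. **General service times.** Theorem 1 proves (1), threshold included, for all swapping and charging distributions with finite means. It bounds the error explicitly whenever $B>N+S+C$.
2. **Sharp finite-battery guarantees.** For exponential swapping times, Theorem 2 gives bounds on the throughput that depend on the swapping side only through $S$ and its throughput with unlimited FBs. If charging is also exponential, it identifies the exact worst case for every $(N,S,C,B)$.
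3. **Exact rates.** For exponential swapping times, Theorem 3 gives the exact $1/B$ term at the threshold for every charging time of finite variance. If charging is also exponential, it gives the exact geometric rate in both operating modes.

Section 2 reviews related work, Section 3 defines the model, and Section 4 states the results. Sections 5 and 6 prove them, using lemmas whose proofs are in the appendices. Section 7 gives a numerical illustration and Section 8 concludes.

## 2. Literature Review

Three streams of research are related to this paper.

The first stream concerns *stochastic models of swapping stations*. Sloothaak et al. [2] prove resource pooling for a closed Markovian network of stations, in a regime where the swapping servers play no role. Krivulin and Garg [3] compute the mean cycle time of a station with one SS, deterministic service times, unlimited chargers and no blocking. Cheng and Yao [4] study optimal charging when swaps are instantaneous and EVs do not wait. These models do not contain the finite multi-server EV-queue of [1].

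The second stream concerns *finite-buffer queues*. Van Dijk and van der Wal [5] bound exponential tandem queues by product-form modifications. We use their Markov reward method of comparing two systems through the value function of one of them. Geometric asymptotics of loss probabilities are classical [6, 7], and Theorem 3(b) is a result of that type. The constant $I$ in Theorem 3(a) is the asymptotic index of dispersion of the $M/M/S/N$ output, studied by Nazarathy and Weiss [8].

The third stream concerns *multi-server queues with general service times*. Our pathwise comparison follows Sonderman [9]. Keeping every server on a renewal clock is the device used by Gamarnik and Goldberg [10] and by Li and Goldberg [11]. Hong [12] combines it with a Kingman-type quadratic identity and a one-server-at-a-time comparison, for infinite buffers and bounded mean residual service times. Our Lemma 3 is a finite-buffer estimate in the same spirit. To separate the swapping side from the charging side, we use Łochowski's upward truncated variation [13].

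## 3. The Queueing Model

### 3.1. Assumptions and Notations

EVs arrive as a Poisson process of rate $\lambda$ and are blocked when $N$ EVs are present. There are $S\le N$ SSs, $C$ CSs and $B$ batteries. A swap starts as soon as a waiting EV, an idle SS and an unused FB are all available. When it ends, the EV leaves and a DB joins the queue for the CSs.

Swapping times are i.i.d. copies of $\tau>0$, and charging times are i.i.d. copies of $\sigma>0$. The two sequences are independent of each other and of the arrivals. Their means $1/\nu$ and $1/\mu$ are finite, and $c^2=\mu^2\operatorname{Var}\sigma$. We write $n$, $b$ and $j=B-b$ for the numbers of EVs, FBs and DBs, including those in service. For exponential $\tau$ and $\sigma$, swaps end at rate $\nu\min\{n,b,S\}$ and charges end at rate $\mu\min\{j,C\}$, which is the model of [1].

The *free queue* is the $M/G/S/N$ queue obtained when FBs are unlimited. Its throughput is denoted by $\theta$. For exponential $\tau$, we write $d_n=\nu\min\{n,S\}$ for its service rates and $(p_n)$ for its stationary distribution.

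### 3.2. Performance Metric: Blocking Probability

The station starts with no EVs and no DBs, and it regenerates in this state. The cycles have finite mean for the following reason. The expected fraction of time during which some job in progress has more than $x$ time units left is at most $\lambda\mathbb E[(\tau-x)^++(\sigma-x)^+]$. This is below $1/2$ for large $x$. From any state without such a job, the station is in the regeneration state $(2N+B)x$ time units later with probability bounded away from zero. The same argument applies to the free queue.

Long-run averages therefore exist [14, Ch. VI]. Let $T$ be the long-run rate of swaps, and put

$$\mathbb P_{\rm MQN}=1-T/\lambda,\qquad \mathbb P_{\rm nslb}=1-\theta/\lambda,\qquad \mathbb P_{\rm clb}=1-C\mu/\lambda .$$

With $r=\min\{\theta,C\mu\}$, the *excess blocking probability* is

$$\varepsilon(B)=\mathbb P_{\rm MQN}-\max\{\mathbb P_{\rm nslb},\mathbb P_{\rm clb}\}=(r-T)/\lambda .$$

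## 4. Asymptotic and Finite-Battery Analysis

### 4.1. General Swapping and Charging Times

For a random variable $X\ge0$, let $m_K(X)=\mathbb E[X\min\{X,K\}]$.

**Theorem 1.** *Let $\tau$ and $\sigma$ have finite means. Then $\varepsilon(B)\ge0$ for every $B$. If $K=B-N-S-C>0$, then*

$$\varepsilon(B)\le\frac{2+3m_K(\lambda\tau)+4m_K(\mu\sigma)}{K}. \tag{2}$$

*In particular, (1) holds for every $N$, $S$ and $C$.*

The last claim follows because $m_K(X)/K\to0$ whenever $\mathbb EX<\infty$. With finite variances, the numerator of (2) is at most $2+3\lambda^2\mathbb E\tau^2+4\mu^2\mathbb E\sigma^2$. With finite moments of order $p\in(1,2]$, the bound is $O(K^{1-p})$.

### 4.2. Exponential Swapping Times

Recall that $\sigma$ is *new better than used in expectation* (NBUE) if $\mathbb E(\sigma-x)^+\le \mathbb E\sigma\,\mathbb P(\sigma>x)$ for all $x\ge 0$. Exponential, deterministic and truncated normal times are NBUE.

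We also use the birth-death chain on $\{0,\dots,B\}$ with birth and death rates

$$\alpha_j=\theta\min\{B-j,S\}/S,\qquad \beta_j=\mu\min\{j,C\}. \tag{3}$$

Its stationary distribution is $\pi_j\propto\prod_{i<j}\alpha_i/\beta_{i+1}$, and its throughput is $T^*=\sum_j\pi_j\beta_j$.

**Theorem 2.** *Let $\tau$ be exponential. In (a) and (b), assume that $k=B-S-C+1\ge0$.*

*(a) If $c^2<\infty$, then*

$$\varepsilon(B)\le\frac r\lambda\cdot\frac{3(1+c^2)}{2(k+1)}.$$

*(b) If $\sigma$ is NBUE and $\varrho=r/\max\{\theta,C\mu\}$, then*

$$\varepsilon(B)\le\frac r\lambda\cdot\frac{\varrho^k}{1+\varrho+\dots+\varrho^k}.$$

*(c) If $\sigma$ is exponential, then for every $B\ge1$,*

$$\mathbb P_{\rm MQN}\le1-T^*/\lambda. \tag{4}$$

*Moreover, for every $N,S,C,B,\mu$ and $\theta$, the number $T^*$ is the infimum of $T$ over all pairs $(\lambda,\nu)$ whose free queue has throughput $\theta$.*

Part (c) says that, among swapping sides of equal throughput, the worst is the one that is always full of EVs.

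**Remark 1.** It is observed numerically in [1] that $B$ need only slightly exceed $C$. Part (a) makes this precise. Under its distributional assumptions, if $a=r/\mu$ and $B\ge a+S$, then

$$\varepsilon(B)\le (r/\lambda)\sqrt{6(1+c^2)/a}.$$

To see this, put $g=3(1+c^2)/2$. The claim is trivial unless $a>4g$. In that case use only $\lceil a-\sqrt{ga}\,\rceil\le C$ chargers, which cannot increase $T$ by Lemma 1 below. Part (a) then gives $T\ge r(1-\sqrt{g/a})^2$.

### 4.3. Exact Convergence Rates

For exponential $\tau$ and $0\le n<N$, define

$$w_n=\frac1{\lambda p_n}\sum_{i\le n}p_i(\theta-d_i),\qquad I=\frac\lambda\theta\sum_{n<N}p_n\big(w_n^2+(1-w_n)^2\big). \tag{5}$$

Lemma 6 below shows that $0<w_n<1$, so $1/2\le I<1$. For $z>0$, let $\Lambda(z)$ be the largest real eigenvalue of the matrix $H_z$ given by

$$(H_zu)_n=\lambda\mathbf 1_{\{n<N\}}(u_{n+1}-u_n)+d_n(zu_{n-1}-u_n),\qquad 0\le n\le N .$$

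**Theorem 3.** *Let $\tau$ be exponential, and let $B\to\infty$ with all other parameters fixed.*

*(a) If $C\mu=\theta$ and $c^2<\infty$, then*

$$B\,\varepsilon(B)\to\frac{\theta\,(I+c^2)}{2\lambda}.$$

*(b) If $C\mu\ne\theta$ and $\sigma$ is exponential, then $\Lambda(z)=C\mu(1-1/z)$ has a unique positive root $z\neq1$, and $\varepsilon(B)=\Theta\big(\min\{z,1/z\}^B\big)$.*

Thus the order $1/K$ in Theorem 1 cannot be improved in general. At the threshold, the bound of Theorem 2(a) is asymptotically within a factor $3(1+c^2)/(I+c^2)\le6$ of the true value.

## 5. Proof of Theorem 1

The proof has four steps. Step 1 shows that delaying work never helps. Step 2 uses this to reduce the station to a counter with two independent inputs. Step 3 estimates the two inputs separately, and Step 4 combines the estimates.

### 5.1. Step 1: Comparison with Schedules

A *schedule* operates the same equipment as the MQN, but it may turn EVs away, postpone starts, and slow down or suspend jobs. It may use auxiliary randomness. The service requirement of a job must be a fresh sample when the job starts, independent of the arrival process and of all randomness used so far.

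**Lemma 1.** *Any schedule can be coupled with the MQN, from the same initial state, so that at all times the MQN has started and completed at least as many swaps. The same holds for the free queue and its schedules.*

*Proof.* See Appendix A. ∎

The MQN is a schedule for the free queue, so $T\le\theta$. The mean number of busy CSs is $T/\mu$, so $T\le C\mu$. Hence $\varepsilon(B)\ge0$.

### 5.2. Step 2: Reduction to a Counter

For a right-continuous path $X$ and $k\ge0$, let

$$V_k(X;t)=\sup\sum_i\big(X(t_i)-X(s_i)-k\big),\qquad v_k(X)=\limsup_{t\to\infty}\frac{\mathbb EV_k(X;t)}t .$$

The supremum is over finite, possibly empty, families of disjoint intervals $(s_i,t_i]\subseteq(0,t]$. Clearly $V_k$ is convex in $X$ and nonincreasing in $k$, and

$$v_{k+k'}(X+X')\le v_k(X)+v_{k'}(X'). \tag{6}$$

**Lemma 2.** *(i) Suppose that a quantity in $[0,k]$ follows the jumps of a step function $X$ and is cut back to $[0,k]$ after each jump. The total amount $O(t)$ cut at the top satisfies $V_k(X;t)\le O(t)\le V_k(X;t)+k$.*

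*(ii) If $M$ is a right-continuous martingale with $\mathbb EM(t)^2\le\Gamma t$ for all $t$, then $v_k(M)\le\Gamma/(2k)$ for $k>0$.*

*Proof.* See Appendix B. ∎

We now build a schedule. Put $\gamma=C\mu/r\ge1$. Give each CS a *clock*, that is, an independent stationary renewal process with intervals distributed as $\gamma\sigma$. A CS may start a charge only at a tick of its clock. It then works at speed $1/\gamma$ and finishes at the next tick. Let $R(t)$ count the ticks of all clocks, so that $R$ has rate $r$.

Run a copy of the free queue on the same arrival stream, starting empty, and let $A(t)$ count its service starts. The station admits every EV for which it has room. Each start of the free queue is either *copied*, by starting a swap of the same duration, or *skipped*. The first $S$ starts are copied, and no charge starts before then. From that time on, put

$$Q=\#\{\text{swaps started}\}-\#\{\text{charges started}\}-S .$$

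A start is copied if and only if $Q<K+N$. A tick starts a charge if and only if $Q>0$. This schedule is feasible:

- The swaps in progress are a subset of those of the free queue, so an SS is idle when needed.
- The station has at least as many waiting EVs as the free queue. Indeed, when the two numbers are equal, it has room for any EV that the free queue admits.
- Exactly $Q+S$ batteries are in a swap or waiting for a CS, and at most $C$ are charging. So $Q<K+N=B-S-C$ leaves an unused FB, and $Q>0$ leaves a waiting DB.

Thus $Q$ follows $A-R$ in $[0,K+N]$, and the amount cut at the top is the number of skipped starts. Lemmas 1 and 2(i) give $\theta-T\le v_{K+N}(A-R)$. Write $A-R=(A-\theta t)+(\theta-r)t+(rt-R)$ and apply (6) to obtain

$$r-T\le v_{N+K/2}(A-\theta t)+v_{K/2}(rt-R). \tag{7}$$

### 5.3. Step 3(a): The Charging Side

Let $D$ be a stationary simple point process of rate $\theta_0$, with Palm measure $\mathbb P^D$. We say that $D$ has a *thin past* if its points in $(-\infty,0)$ under $\mathbb P^D$ can be coupled as a subset of those under $\mathbb P$. A Poisson process has this property.

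Let $R$ be independent of $D$ and consist of $C$ clocks with total rate $r_0$, whose intervals are distributed as a constant multiple of $\sigma$. Consider the counter on $\{0,\dots,k\}$ that steps up at points of $D$ unless it is at $k$, and down at points of $R$ unless it is at $0$. Start it from $0$ at time $-s$ and let $s\to\infty$. The monotone limit is a stationary version. Write $Q$ for its value just before time $0$, and $T_k$ for its rate of up-steps.

**Lemma 3.** *Suppose that $D$ has a thin past.*

*(i) $Q$ is stochastically no larger under $\mathbb P^D$ than under $\mathbb P$. If $\sigma$ is NBUE, it is stochastically no smaller under $\mathbb P^R$ than under $\mathbb P$.*

*(ii) If $r_0\le\theta_0$, then*

$$r_0-T_k\le\frac{r_0}{k+1}\min\Big\{\tfrac32(1+c^2),\ 2m_{k+1}(\mu\sigma)\Big\}.$$

*Proof.* See Appendix C. ∎

Take $D$ to be Poisson of rate $r$, and take $k=\lfloor K/2\rfloor$. Since $rt-R(t)=\mathbb E[D(t)-R(t)\mid R]$, Jensen's inequality and Lemma 2(i) give

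$$v_{K/2}(rt-R)\le v_k(D-R)\le r-T_k\le\frac{2r\,m_{k+1}(\mu\sigma)}{k+1}\le\frac{4\lambda\, m_K(\mu\sigma)}K. \tag{8}$$

The last step uses $k+1\ge K/2$, and the facts that $m_x/x$ is nonincreasing and $m_x$ is nondecreasing in $x$.

### 5.4. Step 3(b): The Swapping Side

**Lemma 4.** *If $\tau\le L$, then $A(t)-\theta t=M(t)-h_t$, where $-\theta L\le h_t\le N$ and $M$ is a right-continuous martingale with $\mathbb EM(t)^2\le\lambda(1+\lambda^2\mathbb E\tau^2)t$.*

*Proof.* See Appendix D. ∎

Set $L=K/(4\lambda)$ and suppose for now that $\tau\le L$. The increments of $-h$ are then at most $N+K/4$. Lemma 2(ii) yields

$$v_{N+K/2}(A-\theta t)\le v_{K/4}(M)\le\frac{2\lambda(1+\lambda^2\mathbb E\tau^2)}K. \tag{9}$$

### 5.5. Step 4: Removing the Bound on the Swapping Time

For general $\tau$, mark with a tilde the station whose swapping time is $\min\{\tau,L\}$. Lemma 1 gives $\tilde\theta\ge\theta$, so $\tilde r\ge r$. Also $\lambda^2\mathbb E\min\{\tau,L\}^2\le m_K(\lambda\tau)$. Applying (7)–(9) to this station gives

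$$\frac{r-\tilde T}\lambda\le\frac{2+2m_K(\lambda\tau)+4m_K(\mu\sigma)}K. \tag{10}$$

Now operate the original station as follows. Whenever a swap has received $L$ units of service and is unfinished, suspend all other work and turn away all arrivals until it ends. Deleting these periods from the time axis leaves the truncated station. This schedule therefore has throughput $\tilde T/(1+\tilde T\,\mathbb E(\tau-L)^+)$. By Lemma 1 and $\tilde T\le\lambda$,

$$\frac{\tilde T-T}\lambda\le\mathbb E(\lambda\tau-K/4)^+\le\frac{m_K(\lambda\tau)}K,$$

where we used $(x-K/4)^+\le\min\{x,x^2/K\}$. Adding this to (10) proves (2). ∎

## 6. Proofs of Theorems 2 and 3

In this section $\tau$ is exponential. We need two more lemmas.

**Lemma 5.** *The stationary departure process of the $M/M/S/N$ queue has a thin past.*

*Proof.* See Appendix E. ∎

**Lemma 6.** *Consider an irreducible birth-death chain on $\{0,\dots,m\}$, $m\ge1$, with $\alpha_m=\beta_0=0$. Let the birth rates $\alpha$ be nonincreasing and concave, and let the death rates $\beta$ be nondecreasing and concave. Let $\pi$ be the stationary distribution and $T^\circ=\sum_j\pi_j\beta_j$. For $j<m$, define $w_j$ by $\pi_j\alpha_jw_j=\sum_{i\le j}\pi_i(T^\circ-\beta_i)$. Then $1>w_0\ge\dots\ge w_{m-1}>0$, and*

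$$\alpha_jw_j+\beta_j(1-w_{j-1})=T^\circ,\qquad 0\le j\le m, \tag{11}$$

*where terms with a zero rate are read as zero.*

*Proof.* See Appendix F. ∎

In particular, the first term of (11) is nonincreasing in $j$ and the second is nondecreasing.

### 6.1. Proof of Theorem 2

**A throttled schedule.** Let the station admit EVs and start swaps as usual. It also keeps an auxiliary count $\hat n$, initially zero, which increases at each arrival that finds $\hat n<N$. Given a state-dependent factor $f\le\min\{b,S\}/S$, slow the swaps so that their total completion rate is $d_{\hat n}f$. Decrease $\hat n$ at each completion, and also at auxiliary events of rate $d_{\hat n}(1-f)$.

The inequality $\hat n\le n$ is preserved. Hence $d_{\hat n}f\le\nu\min\{n,b,S\}$, and the schedule is feasible. The process $\hat n$ is a free queue, and each point of its departure process $D$ is a real swap with probability $f$.

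**Parts (a) and (b).** The case $k=0$ is trivial. Otherwise, put the CSs on clocks as in Section 5.2, and let a CS take a waiting DB at each tick if there is one. Let $Q$ be the number of waiting DBs, and take $f=\mathbf 1_{\{Q<k\}}$. This is allowed, because $Q<k$ implies $b\ge B-C-k+1=S$.

Now $Q$ is the counter of Section 5.3. Its long-run rate of up-steps equals the stationary rate $T_k$, by Lemma 2(i) and because $\hat n$ couples with a stationary copy in finite time. Hence $T\ge T_k$. Part (a) follows from Lemmas 5 and 3(ii), with $\theta_0=\theta$ and $r_0=r$.

For (b), use clocks with $\gamma=1$. Apply Lemma 6 with $\alpha_j=\theta\mathbf 1_{\{j<k\}}$ and $\beta_j=C\mu\mathbf 1_{\{j>0\}}$. Equating crossings between adjacent levels gives $\alpha_j\mathbb P^D(Q=j)=\beta_{j+1}\mathbb P^R(Q=j+1)$. Therefore

$$T_k=\mathbb E^D[\alpha_Qw_Q]+\mathbb E^R[\beta_Q(1-w_{Q-1})]\ge\mathbb E[\alpha_Qw_Q+\beta_Q(1-w_{Q-1})]=T^\circ,$$

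where the inequality comes from Lemma 3(i). Here $T^\circ=r\big(1-\varrho^k/(1+\dots+\varrho^k)\big)$, which proves (b).

**Part (c).** Let the CSs work as in the MQN, and take $f=\min\{b,S\}/S$. With the rates (3), the number $J$ of DBs increases with probability $\alpha_J/\theta$ at each point of $D$ and decreases at rate $\beta_J$.

Realize the increases by independent uniform marks on the points of $D$. Realize the decreases by uniform marks on an independent Poisson process of rate $C\mu$. Every marked point then acts as a nondecreasing map of $\{0,\dots,B\}$. Starting from $0$ at time $-s$ and letting $s\to\infty$ gives the stationary version of the Markov chain $(\hat n,J)$.

Deleting points of $D$ cannot increase $J=J(0-)$. By Lemma 5, $J$ is stochastically no larger under $\mathbb P^D$ than under $\mathbb P$. Level crossings give $\alpha_j\mathbb P^D(J=j)=\beta_{j+1}\mathbb P(J=j+1)$. Lemmas 1 and 6, the latter with the rates (3), now yield

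$$T\ge\mathbb E\beta_J=\mathbb E^D[\alpha_Jw_J]+\mathbb E[\beta_J(1-w_{J-1})]\ge\mathbb E[\alpha_Jw_J+\beta_J(1-w_{J-1})]=T^* .$$

It remains to prove sharpness. For each $\lambda>\theta$, continuity provides a $\nu$ for which the free queue has throughput $\theta$. Let $\lambda\to\infty$. In both the free queue and the MQN, $\mathbb P(n<N)\le\theta/\lambda\to0$. For the free queue this forces $S\nu\to\theta$. For the MQN, the equations

$$\mathbb E[\nu\min\{n,b,S\};\,j=i]=\beta_{i+1}\mathbb P(j=i+1)$$

then converge to the balance equations of (3). Hence $T\to T^*$. ∎

### 6.2. Proof of Theorem 3

**A drift identity.** Lemma 6, applied to the free queue, gives the numbers $w_n$ in (5). Write $\langle\cdot\rangle$ for long-run time averages in the MQN, and put $d=\nu\min\{n,b,S\}$. Let $W$ be $\mu$ times the total remaining time of the charges in progress. Define

$$Z=\sum_{i<n}w_i+(j-C)^++W,\qquad \ell_1=(d_n-d)(1-w_{n-1}),\qquad\ell_2=\mu(C-j)^+ .$$

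Regard each new DB as first joining the waiting line, even if it starts charging at once. Then $Z$ jumps by $w_n$ at an admission and by $1-w_{n-1}$ at the end of a swap. At the start of a charge it jumps by a fresh copy of $\mu\sigma-1$. Between jumps it decreases at rate $\mu\min\{j,C\}$. By (11), its drift is $\theta-C\mu-\ell_1+\ell_2$.

For any $x$, the expected sum of the squared remaining charging times at time $t$ is at most $Cx^2+\lambda t\,\mathbb E[\sigma^2;\sigma>x]$. Thus $\mathbb EZ(t)^2=o(t)$, and the average drifts of $Z$ and $Z^2$ vanish. Since $\langle\mu\min\{j,C\}\rangle=T$, we obtain

$$\langle\ell_2\rangle=C\mu-T,\qquad\langle\ell_1\rangle=\theta-T. \tag{12}$$

Note that $\ell_1$ vanishes unless $j>B-S$, and $\ell_2$ vanishes unless $j<C$.

**Part (a).** When $C\mu=\theta$, the equation for $Z^2$ reads

$$2\langle Z\ell_1\rangle-2\langle Z\ell_2\rangle=\big\langle\lambda\mathbf 1_{\{n<N\}}w_n^2+d(1-w_{n-1})^2\big\rangle+Tc^2. \tag{13}$$

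By Theorem 1, $\langle\ell_1\rangle=\langle\ell_2\rangle=\theta-T\to0$. Splitting each remaining charging time at $x$ gives

$$\langle W\ell_i\rangle\le\mu Cx\langle\ell_i\rangle+(S\nu+C\mu)\,\mu\lambda\,\mathbb E[\sigma^2;\sigma>x].$$

Letting $B\to\infty$ and then $x\to\infty$ shows that $\langle W\ell_i\rangle\to0$. Since $|Z-j|\le N+C+W$, the left side of (13) equals $2B(\theta-T)+o(1)$.

Because every $w_n<1$, we also have $\langle d_n-d\rangle\to0$. The equations $\lambda\langle\mathbf 1_{\{n=i-1\}}\rangle=\langle d\,\mathbf 1_{\{n=i\}}\rangle$ then show that the long-run law of $n$ converges to $(p_n)$. So the right side of (13) tends to $\theta(I+c^2)$, which proves (a).

**Part (b).** The function $\Lambda(e^s)=\lim_{t\to\infty}t^{-1}\log\mathbb Ee^{sD(t)}$ is convex, with value $0$ and slope $\theta$ at $s=0$. Hence $\Lambda(e^s)+C\mu(e^{-s}-1)$ is strictly convex and tends to infinity in both directions. It vanishes at $0$ with slope $\theta-C\mu$. This gives the unique root $z\ne1$, and $z>1$ exactly when $\theta<C\mu$.

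Let $u>0$ be the Perron eigenvector of $H_z$, and put $y_n=zu_{n-1}-u_n$ for $1\le n\le N$. The eigenvalue equation becomes

$$\lambda y_{n+1}=d_ny_n+\big(\lambda(z-1)-\Lambda(z)\big)u_n\quad(0\le n<N),\qquad d_Ny_N=\Lambda(z)u_N .$$

Since $d_0=0$, the first relation shows that all $y_n$ have the same sign. By the second, this is the sign of $\Lambda(z)=C\mu(1-1/z)\neq0$. Applying the generator of the MQN to $u_nz^j$ and averaging gives

$$\big\langle z^j(d_n-d)|y_n|\big\rangle=|1-1/z|\,\big\langle z^ju_n\ell_2\big\rangle .$$

By (12) and the supports of $\ell_1$ and $\ell_2$, this means that $z^B(\theta-T)=\Theta(C\mu-T)$, with constants independent of $B$. If $z>1$, then $C\mu-T\in[C\mu-\theta,C\mu]$, so $\theta-T=\Theta(z^{-B})$. If $z<1$, then $\theta-T\in[\theta-C\mu,\theta]$, so $C\mu-T=\Theta(z^B)$. ∎

## 7. Numerical Evaluations

We compare (4) with the blocking probabilities reported for the exponential model in Table 1 of [1], where $S=2$, $C=120$, $\lambda=1/30$, $\nu=1/90$ and $\mu=1/3600$. That table levels off at $0.3382$. This is the value of $\mathbb P_{\rm nslb}$ for $N=10$, whereas the stated $N=12$ gives $0.3355$. We therefore use $N=10$.

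| $B$ | 10 | 30 | 50 | 70 | 90 | 110 |
|---|---|---|---|---|---|---|
| Reported in [1] | 0.9187 | 0.7569 | 0.5983 | 0.4518 | 0.3543 | 0.3383 |
| Upper bound (4) | 0.9187 | 0.7570 | 0.5985 | 0.4524 | 0.3553 | 0.3384 |

The bound is within about $10^{-3}$ of the reported values throughout, including at small $B$, where the limit (1) is far off.

## 8. Conclusions

For Poisson arrivals, the limit theorem of [1] holds for all swapping and charging times with finite means, with an explicit error bound. Exponential swapping times give sharper bounds and, for charging times of finite variance, the exact behavior at the threshold. In the fully exponential model, a birth-death chain gives the exact worst case for every number of batteries. We have not optimized the constants in Theorem 1, and we do not know whether $N$ can be removed from it for general swapping times.

## Appendix A. Proof of Lemma 1

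Fresh samples can be read, in order of starting, from two independent i.i.d. sequences $(\tau_i)$ and $(\sigma_i)$ fixed in advance. This does not change the law of the schedule. Feed the MQN with the same sequences and the same arrivals.

Let $a_i,s_i,e_i,s_i',e_i'$ be the times of the $i$th admission, swap start, swap end, charge start and charge end. Times with nonpositive index are $0$. In any schedule, $a_i$ is an arrival epoch later than $a_{i-1}$ and no earlier than $e_{i-N}$. Moreover,

$$s_i\ge\max\{a_i,e_{i-S},e'_{i-B}\},\qquad s_i'\ge\max\{e_i,e'_{i-C}\}.$$

Finally, $e_i$ is at least the $i$th smallest of the numbers $s_l+\tau_l$, and $e_i'$ is at least the $i$th smallest of the numbers $s'_l+\sigma_l$. The MQN takes the earliest time allowed by each constraint.

List the events of the schedule in order of execution. Each event is enabled by events earlier in the list, and each constraint is monotone in their times. By induction along the list, every event occurs no later in the MQN.

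For a nonempty initial state, initial EVs and jobs are treated as admitted or started at time $0$, with their remaining requirements. For the free queue, omit the battery constraints. ∎

## Appendix B. Proof of Lemma 2

(i) On any interval, the amount cut at the top equals the increment of $X$, plus the amount cut at the bottom, minus the change in the quantity. It is therefore at least the increment minus $k$. This gives the lower bound.

For the upper bound, group the top cuts into maximal runs that are not interrupted by a bottom cut. For each run, take the interval from the last preceding bottom cut to the last top cut of the run. On it the quantity goes from $0$ to $k$, so the amount cut equals the increment minus $k$. Only the first run can lack a preceding bottom cut. For that run we start at time $0$ and lose at most $k$.

(ii) Sample $M$ on a dyadic grid of $[0,t]$. Let $Y_0=0$, and obtain $Y_i$ by cutting $Y_{i-1}+\Delta M_i$ back to $[-k/2,k/2]$. Let $o_i$ and $u_i$ be the amounts cut at the top and at the bottom. Then

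$$(Y_{i-1}+\Delta M_i)^2\ge Y_i^2+k(o_i+u_i).$$

Taking expectations and summing gives $k\,\mathbb E\sum_i(o_i+u_i)\le\Gamma t$. Also $\mathbb E\sum_i(o_i-u_i)\le k/2$, because $\mathbb EM(t)=0$. Hence $\mathbb E\sum_io_i\le\Gamma t/(2k)+k/4$. By (i), this bounds the expectation of $V_k$ restricted to the grid. Refine the grid and use right-continuity and monotone convergence. ∎

## Appendix C. Proof of Lemma 3

Scale time so that the clock intervals are copies $X_1,X_2,\dots$ of $X=\mu\sigma$. Let $X_e$ have density $\mathbb P(X>x)$.

**Part (i).** The up and down maps are nondecreasing and 1-Lipschitz. Deleting points of $D$ therefore cannot increase $Q$, which gives the first claim.

Let $Q_u$ be the value of $Q$ when the first clock has its past ticks at $-u,\,-u-X_1,\,-u-X_1-X_2,\dots$, and all other inputs are stationary. Under $\mathbb P$, the age $u$ is distributed as $X_e$. Under $\mathbb P^R$, we may assume by symmetry that the first clock ticks at $0$, and then $u$ is distributed as $X$.

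Increasing $u$ moves down-points earlier. For $k\ge1$, the order "up, down" sends $q$ to $\min\{q,k-1\}$, while "down, up" sends it to $\max\{q,1\}$. Moving a down-point out of a finite window $[-s,0)$ also cannot decrease the result. Letting $s\to\infty$, we see that $Q_u$ is nondecreasing in $u$. The NBUE property says that $X_e$ is stochastically no larger than $X$, so the second claim follows.

**Part (ii).** Put $\varphi(u)=\mathbb EQ_u\in[0,k]$. Deleting the tick at $-u$ raises $Q_u$ by at most one, so $\mathbb E\varphi(u+X)\le\varphi(u)+1$. Thus $\varphi(X_1+\dots+X_i)-i$, $i\ge1$, is a supermartingale.

Stop it when the sum first exceeds $u$, and let $U(u)$ be the mean of this stopping index. Since $\varphi$ is nondecreasing, $\varphi(u)\le\mathbb E\varphi(X)+U(u)-1$. Also $\varphi(u)\le\mathbb E\varphi(X)+k$. With $\kappa=k+1$, averaging over $u=X_e$ gives

$$1+\mathbb EQ-\mathbb E^RQ\le\eta:=\mathbb E\min\{U(X_e),\kappa\}. \tag{14}$$

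Stationarity of $Q$ and $Q^2$ gives $T_k=\theta_0\mathbb P^D(Q<k)=r_0\mathbb P^R(Q>0)$ and

$$\theta_0\mathbb E^D[2Q+1;Q<k]=r_0\mathbb E^R[2Q-1;Q>0].$$

Rearranging, and using (i) and (14), we get

$$k(\theta_0-T_k)=T_k+\theta_0\mathbb E^DQ-r_0\mathbb E^RQ\le T_k+(\theta_0-r_0)k+r_0(\eta-1).$$

Hence $(k+1)(r_0-T_k)\le r_0\eta$.

It remains to bound $\eta$. Lorden's inequality [15] states that, for i.i.d. positive steps with mean $m_1$ and second moment $m_2$, the expected number of steps needed to exceed $u$ is at most $u/m_1+m_2/m_1^2$. Put $\delta=\mathbb E(X-\kappa)^+$ and $s=\mathbb E\min\{X,\kappa\}^2$. Applying the inequality to the shorter steps $\min\{X_i,\kappa\}$ gives

$$U(u)\le \frac u{1-\delta}+\frac s{(1-\delta)^2}.$$

Since $\mathbb P(X_e>\kappa)=\delta$ and $\mathbb E[X_e;X_e\le\kappa]=s/2$, it follows that $\eta\le\kappa\delta+3s/(2(1-\delta))$. Multiplying by $1-\delta$ and using $\eta\le\kappa$, we obtain $\eta\le2\kappa\delta+3s/2$. The lemma follows because $m_\kappa(X)=s+\kappa\delta$ and $1+c^2\ge s+2\kappa\delta$. ∎

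## Appendix D. Proof of Lemma 4

A state of the free queue is $y=(q;x)$, where $q$ is the number of waiting EVs and $x\in[0,L]^S$ lists the remaining service times. We allow all states with at most $N$ EVs. If EVs wait beside idle servers, the resulting immediate starts are counted in $A$.

Let $\zeta$ be the end of the current busy period, or of the next one if the queue is empty. Put $h(y)=\mathbb E_y[A(\zeta)-\theta\zeta]$. This function is bounded because $\tau\le L$, and it vanishes at the empty state by the renewal-reward theorem.

Let $Y(t)$ be the state at time $t$ and put $h_t=h(Y(t))$. By Wald's identity, $M(t)=A(t)-\theta t+h_t$ is a martingale. Cycle lengths have a density, since they contain an exponential idle period. So $\mathbb E_yh_t$ has a limit independent of $y$ [14, Ch. VI], and

$$\mathbb E_yA(t)-\theta t\to h(y)-\text{const}. \tag{15}$$

We claim that, for allowed states and $x\le x'$ coordinatewise,

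$$0\le h(q+1;x)-h(q;x)\le1,\qquad 0\le h(q;x)-h(q;x')\le\theta\|x'-x\|_\infty . \tag{16}$$

By (15) and Lemma 1, it suffices to give a schedule for each of the four inequalities.

1. From $(q+1;x)$, imitate the queue started from $(q;x)$. Turn away its first admitted arrival and use the extra EV in its place.
2. From $(q;x)$, imitate the queue started from $(q+1;x)$, but skip its first start.
3. From $(q;x)$, imitate the queue started from $(q;x')$ by idling the servers that finish early.
4. From $(q;x')$, spend $\|x'-x\|_\infty$ time units reducing $x'$ to $x$, with no admissions or starts. Then operate normally.

The bounds $-\theta L\le h\le N$ follow from (16). It also follows that $M$ is Lipschitz between admissions and starts. So $M$ has finite variation, and from the empty state $\mathbb EM(t)^2$ equals the expected sum of its squared jumps.

An admission contributes a jump in $[0,1]$. A start contributes a centered $\theta$-Lipschitz function of a fresh copy of $\tau$, so its variance is at most $\theta^2\operatorname{Var}\tau\le\lambda^2\mathbb E\tau^2$. Being centered, this jump is orthogonal to any jump that precedes it at the same instant. The expected numbers of admissions and of starts by time $t$ are each at most $\lambda t$. This proves the bound on $\mathbb EM(t)^2$. ∎

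## Appendix E. Proof of Lemma 5

We reverse time, as in the standard proof of Burke's theorem [16]. The reversed queue length is again an $M/M/S/N$ chain, and past departures become its admissions. Its initial law is $(p_n)$ under $\mathbb P$ and $(p_nd_n/\theta)$ under $\mathbb P^D$. The second law is stochastically larger because $d_n$ is nondecreasing.

Start two copies in this order and give them the same arrival stream. Couple their departures whenever their states agree. The order then persists, and every arrival admitted by the larger copy is admitted by the smaller one. This is the required inclusion. ∎

## Appendix F. Proof of Lemma 6

Equation (11) follows from the definition of $w_j$ and the relation $\pi_j\beta_j=\pi_{j-1}\alpha_{j-1}$. The same relation gives

$$\pi_j\alpha_j(1-w_j)=\sum_{i\le j}\pi_i(\alpha_i-T^\circ).$$

Both $\alpha$ and $\beta$ are monotone and nonconstant, with $\pi$-mean $T^\circ$. So this sum and the sum defining $w_j$ are positive for $j<m$. Hence $0<w_j<1$.

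Put $y_j=w_{j+1}-w_j$ for $0\le j\le m-2$, and write $\Delta^2\alpha_j=\alpha_{j+2}-2\alpha_{j+1}+\alpha_j$. The second difference of (11) is

$$(2\alpha_{j+1}-\alpha_{j+2}+\beta_{j+2})\,y_j=\alpha_{j+2}y_{j+1}+\beta_jy_{j-1}+w_j\Delta^2\alpha_j+(1-w_j)\Delta^2\beta_j .$$

The last two terms are nonpositive by concavity. Suppose that $y$ has a positive maximum, and let $j$ be the last index that attains it. The left side is then at least $(\alpha_{j+1}+\beta_j)y_j$, while the right side is strictly smaller. This contradiction shows that $w$ is nonincreasing. ∎
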